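# The Optimal Energy Cost of Linear Consensus Control on a Given Graph, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical linear agents that must reach consensus over a connected undirected graph. The agents are stabilizable and unstable, with no modes on the imaginary axis. Each may run its own finite-dimensional linear time-invariant controller, driven only by noise-free measurements of its state relative to its neighbours. Controller states are not exchanged. We determine the least control energy over this whole class, on every graph, up to powers of $\log N$ and constants that depend on the agent model. For the worst initial state of unit norm, the optimum lies between $D/\log N$ and $D\log^3N$, where $D$ is the diameter. Hence bottlenecks cost at most a polylogarithmic factor, even when the best Laplacian eigenratio is of order $N$. For a random initial state with identity covariance, the optimal mean energy is, to the same accuracy, $\max_{1\le r\le D}r^2p(r)$, where $p(r)$ is the largest number of agents at pairwise distance at least $r$. On grids of fixed dimension three or more, static gains bring the mean energy within a constant factor of the centralized optimum.

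## 1 Introduction

Networks of vehicles, robots and generators are often controlled through relative measurements between neighbours. When the agents are unstable, their disagreement grows unless energy is spent to remove it. A basic question is how much energy a given network needs.

Thunberg and Hu (2016) found the minimum when the topology is free. Their optimal control uses the complete graph. Zhang and Hu (2016) posed the problem for a prescribed graph. Since it is not convex, they restricted the design to a symmetric weighted Laplacian and a common Riccati gain. Their controller spends at most $\sigma^2/(2\sigma-1)$ times the centralized minimum, where $\sigma=\lambda_N/\lambda_2$ is the Laplacian eigenratio, and this factor is attained for some initial state. They then minimized $\sigma$ over signed edge weights. This leaves open whether the cost belongs to the graph or to the design.

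Much of the related literature also reduces the network to its Laplacian eigenvalues, see Fax and Murray (2004), Borrelli and Keviczky (2008) and Tuna (2008). This reduction is not available when the agents run different dynamic controllers. The difficulties of optimal design with relative feedback are discussed by Jensen and Bamieh (2020). Bamieh et al. (2012) and Tegling et al. (2017) prove dimension-dependent limitations of static and dynamic feedback, for integrator agents and spatially invariant controllers on tori. For vehicle strings, Seiler et al. (2004) and Middleton and Braslavsky (2010) derive limitations by complex analysis, and Barooah et al. (2009) show the benefit of asymmetric gains. Bianchin et al. (2015) relate the diameter to the energy needed to steer a network from a few nodes. In our problem every agent is actuated, and the obstacle is the lack of information.

The main contribution of this paper is a two-sided estimate of the optimal energy over all local linear time-invariant controllers, on every connected undirected graph. Under the assumptions of Section 3, the optimal worst-case and mean energies satisfy

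$$
c\,\frac{D}{\log N}\le J^*_{\max}\le C\,D\log^3N,\qquad 
c\,\frac{\Gamma}{\log N}\le J^*_{\rm mean}\le C\,\Gamma\log^2(2D). \tag{1}
$$

Here $\Gamma=\max_{1\le r\le D}r^2p(r)$, and $c,C>0$ depend only on the agent model. We know of no earlier estimate of this kind for general graphs. The result has three further features.

1. The lower bounds allow every agent a different controller, of any order.
2. The worst-case design spends at most $O(D\log^3N)$ times the centralized minimum from every initial state, with an absolute constant. On a complete binary tree this factor is $O(\log^4N)$, whereas $\sigma$ is at least of order $N$ for all edge weights.
3. The first upper bound cannot in general be achieved without controller memory. Some unbounded factor is also unavoidable on each side of the first estimate.

Section 2 collects notation and Section 3 states the problem. Section 4.1 reduces the design to single integrators, and Section 4.2 proves the lower bounds. Sections 4.3 and 4.4 construct the controllers, and Section 4.5 gives examples. Section 5 concludes. The filter estimates are proved in the appendix.

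## 2 Notations and Preliminaries

The graph $\mathcal G$ is connected and undirected, with $N\ge2$ nodes, neighbour sets $\mathcal N(i)$, distance $d(i,j)$ and diameter $D$. The *shell* of radius $k$ around $i$ is the set of nodes at distance exactly $k$ from $i$. For an integer $r\ge1$, $p(r)$ is the largest number of nodes with pairwise distances at least $r$, and

$$\Gamma=\max_{1\le r\le D}r^2p(r).$$

In a rooted tree, $i'$ is the parent of $i$. Every node counts as its own ancestor and descendant.

We write $\mathbf 1$ for the all-one vector, $\otimes$ for the Kronecker product, $v^H$ for the conjugate transpose and $\|\cdot\|$ for the 2-norm. If the blocks of $S$ are indexed by nodes, $S_{IO}$ is the submatrix with rows in the node set $I$ and columns in $O$. The notation $\alpha\lesssim\beta$ means that $\alpha$ is at most an absolute constant times $\beta$.

We use three classical inequalities.

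- *Three-lines theorem.* Let a vector-valued function be analytic and bounded on the strip $\alpha\le\operatorname{Re}s\le\alpha+w$, with norm at most $M_0$ on the left edge and $M_1$ on the right edge. Then its norm is at most $M_0^{1-\theta}M_1^\theta$ on $\operatorname{Re}s=\alpha+\theta w$, for $0\le\theta\le1$.
- *Schur test.* The squared norm of a matrix is at most its largest row sum times its largest column sum. Row and column sums always refer to absolute values.
- *Doob's inequality.* A real martingale $M_0,\dots,M_m$ satisfies $\mathbb E\max_kM_k^2\le4\,\mathbb EM_m^2$.

## 3 Problem Formulation

The agents are

$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N. \tag{2}$$

Throughout, $(A,B)$ is stabilizable, $A$ has no eigenvalue on the imaginary axis, and $A$ has an eigenvalue with positive real part. Without the last assumption, consensus needs no control. Let $P_0\succeq0$ be the solution of

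$$A^TP_0+P_0A-P_0BB^TP_0=0 \tag{3}$$

for which $A-BB^TP_0$ is Hurwitz. Note that $P_0\neq0$.

A *local controller* has the form

$$
\dot\xi_i=F_i\xi_i+\sum_{j\in\mathcal N(i)}G_{ij}(x_j-x_i),\qquad
u_i=H_i\xi_i+\sum_{j\in\mathcal N(i)}K_{ij}(x_j-x_i), \tag{4}
$$

with $\xi_i(0)=0$. The real matrices and the dimensions of the $\xi_i$ are arbitrary, and may be chosen with full knowledge of $\mathcal G$. This class contains the static controllers of Zhang and Hu (2016).

Let $X_0$ and $U$ be the stacked initial states and inputs. A local controller is *admissible* if, for every $X_0$, all differences $x_i-x_j$ tend to zero and

$$J(X_0)=\int_0^\infty\|U\|^2dt<\infty .$$

Then $J(X_0)=X_0^T\mathcal HX_0$ for some $\mathcal H\succeq0$. We study

$$J_{\max}=\|\mathcal H\|,\qquad J_{\rm mean}=\operatorname{tr}\mathcal H .$$

The first is the largest cost over $\|X_0\|=1$. The second is the expected cost when $X_0$ has zero mean and identity covariance. Their infima over admissible local controllers are $J^*_{\max}$ and $J^*_{\rm mean}$.

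The controllers we construct are also *internally stable*. By this we mean that all $x_i-x_j$ and all $\xi_i$ decay exponentially from arbitrary initial states of agents and controllers.

The centralized benchmark is as follows (cf. Thunberg and Hu, 2016). Let $\bar x,\bar u$ be the network averages and $\delta_i=x_i-\bar x$. By (3),

$$\frac{d}{dt}\,\delta_i^TP_0\delta_i+\|u_i-\bar u\|^2=\|u_i-\bar u+B^TP_0\delta_i\|^2 .$$

Hence every control that achieves consensus costs at least

$$J_c(X_0)=\sum_i\delta_i(0)^TP_0\,\delta_i(0),$$

and $u_i=-B^TP_0\delta_i$ attains this value. In particular,

$$J_{\max}\ge\|P_0\|,\qquad J_{\rm mean}\ge(N-1)\operatorname{tr}P_0. \tag{5}$$

## 4 Main Results

### 4.1 Consensus Controllers from Integrator Designs

Consider scalar integrators $\dot q_i=\nu_i$ under a local controller. Write the closed loop as $\dot\zeta=\mathcal A\zeta$, $\nu=\mathcal C\zeta$, where $\zeta$ stacks $q$ and the controller states. The vector $\zeta_0=(\mathbf 1,0)$ satisfies $\mathcal A\zeta_0=0$ and $\mathcal C\zeta_0=0$.

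We call the design *fast* if $0$ is a simple eigenvalue of $\mathcal A$ and all other eigenvalues have real part less than $-1$. For a fast design, define the symmetric $N\times N$ matrix $\Psi_0$ by

$$x^T\Psi_0x=\int_0^\infty e^{2t}\|\nu\|^2dt=\frac1{2\pi}\int_{\mathbb R}\|\hat\nu(-1+\mathrm i\omega)\|^2d\omega,\qquad \zeta(0)=(x,0), \tag{6}$$

where the hat denotes the Laplace transform.

The next proposition transfers such a design to the agents (2), with an exact formula for the energy. Copies of the agent model in the controller are a standard device (Scardovi and Sepulchre, 2009). The stability argument is that of Tuna (2008) and Zhang and Hu (2016).

**Proposition 1.** *Every fast design yields an admissible, internally stable local controller for (2) with $\mathcal H=\frac12\Psi_0\otimes P_0$. Consequently,*

$$J(X_0)\le\tfrac12\|\Psi_0\|\,J_c(X_0),\qquad J_{\rm mean}=\tfrac12\operatorname{tr}\Psi_0\operatorname{tr}P_0 .$$

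*The order of each controller is multiplied by $n$. If the integrators converge to their initial average, then $x_i(t)-e^{At}\bar x(0)\to0$.*

**Proof.** Put $K_0=\frac12B^TP_0$. Replace the matrices $F_i,G_{ij},H_i,K_{ij}$ of the integrator design by

$$I\otimes A+F_i\otimes BK_0,\quad G_{ij}\otimes BK_0,\quad H_i\otimes K_0,\quad K_{ij}K_0 .$$

The closed loop becomes

$$\dot\Xi=(I\otimes A+\mathcal A\otimes BK_0)\Xi,\qquad U=(\mathcal C\otimes K_0)\Xi .$$

Let $\operatorname{Re}\lambda<-1$ and $(A+\lambda BK_0)w=\eta w$ with $w\ne0$. By (3),

$$2\operatorname{Re}\eta\;w^HP_0w=(1+\operatorname{Re}\lambda)\|B^TP_0w\|^2 .$$

If $\operatorname{Re}\eta\ge0$, then $B^TP_0w=0$. This would make $\eta$ an eigenvalue of the Hurwitz matrix $A-BB^TP_0$. So $A+\lambda BK_0$ is Hurwitz.

It follows that $\Xi(t)-\zeta_0\otimes e^{At}(\pi^T\otimes I)\Xi(0)$ decays exponentially, where $\pi^T\mathcal A=0$ and $\pi^T\zeta_0=1$. This proves internal stability and the claim about the average.

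The matrix $\Psi=\int_0^\infty e^{2t}e^{\mathcal A^Tt}\mathcal C^T\mathcal Ce^{\mathcal At}dt$ has leading block $\Psi_0$ and satisfies

$$2\Psi+\mathcal A^T\Psi+\Psi\mathcal A=-\mathcal C^T\mathcal C,\qquad\Psi\zeta_0=0 .$$

Thus $V=\Xi^T(\Psi\otimes P_0)\Xi$ tends to zero, and (3) gives

$$\dot V=\tfrac12\,\Xi^T\big[(2\Psi+\mathcal A^T\Psi+\Psi\mathcal A)\otimes P_0BB^TP_0\big]\Xi=-2\|U\|^2 .$$

Integration yields the formula for $\mathcal H$. The comparison with $J_c$ follows from $\Psi_0\mathbf 1=0$. ∎

### 4.2 Lower Bounds on the Energy Cost

The idea is that a limited energy budget limits the speed at which influence crosses the graph, while the instability requires some influence to cross it quickly. The argument is related to the decay of inverses of band matrices (Demko et al., 1984) and to the propagation bounds of Lieb and Robinson (1972).

Fix an admissible local controller. Write $\hat U(s)=T(s)X_0$ and put

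$$R(s)=(I\otimes B)T(s),\qquad S(s)=I+R(s).$$

These rational matrices are analytic in $\operatorname{Re}s>0$. Let $K(s)$ be the transfer matrix of the controller from the stacked states $X$ to $U$. Since $(I\otimes(sI-A))\hat X=SX_0$, we have

$$S^{-1}=I-M,\qquad M=(I\otimes B)K(s)\big(I\otimes(sI-A)^{-1}\big). \tag{7}$$

The blocks of $M$ between distinct non-adjacent nodes vanish.

For a node set $\Sigma$, let

$$J_\Sigma=\max_{\|X_0\|=1}\sum_{i\in\Sigma}\int_0^\infty\|u_i\|^2dt,$$

and let $R_\Sigma$ consist of the block rows of $R$ in $\Sigma$. With $\beta=\|B\|^2$, the Cauchy–Schwarz inequality applied to the Laplace integral gives

$$\|R_\Sigma(s)\|^2\le\frac{\beta J_\Sigma}{2\operatorname{Re}s}. \tag{8}$$

Fix an eigenvalue $\mu$ of $A$ with $a=\operatorname{Re}\mu>0$. By (8),

$$\|S(s)\|\le\Lambda:=1+\sqrt{\beta J_{\max}/a}\qquad\text{for }\operatorname{Re}s\ge a/2 .$$

**Proposition 2.** *There is a node $j$ with the following property. For every node $i$ and every $E\ge0$, at most*

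$$(1+16\beta E/a)\log(N\Lambda)$$

*of the shells $\Sigma$ around $i$ of radius less than $d(i,j)$ satisfy $J_\Sigma\le E$.*

**Proof.** Choose a unit vector $v$ with $v^HA=\mu v^H$. By (2),

$$\lim_{t\to\infty}e^{-\mu t}v^Hx_i(t)=v^H\big(x_i(0)+B\hat u_i(\mu)\big)=v^H(S(\mu)X_0)_i .$$

Consensus makes this limit independent of $i$. Hence $\pi_j=v^HS_{ij}(\mu)v$ is independent of $i$. Identical initial states produce $U=0$, so $\sum_j\pi_j=1$. Choose $j$ with $|\pi_j|\ge1/N$.

Let $\Sigma_1,\dots,\Sigma_m$ be the shells in the statement, ordered by radius, and put $\Sigma_{m+1}=\{j\}$. We may assume $m\ge1$. On the line $\operatorname{Re}s=a+8\beta E$, (8) gives $\|R_{\Sigma_k}\|\le1/4$ for $k\le m$. Therefore

$$\|S_{\Sigma_k\Sigma_k}^{-1}\|\le\tfrac43,\qquad\|S_{\Sigma_k\Sigma_{k+1}}\|\le\tfrac14 .$$

Let $I$ and $O$ be the nodes inside and outside one of these shells $\Sigma$. No edge joins $I$ to $O$. By (7), the principal submatrix of $S^{-1}$ on $I\cup O$ is block diagonal. Its inverse is the Schur complement of $S_{\Sigma\Sigma}$ in $S$, which is therefore block diagonal as well. This means that

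$$S_{IO}=S_{I\Sigma}S_{\Sigma\Sigma}^{-1}S_{\Sigma O}.$$

At poles of $M$ the identity holds by continuity. Applying it at each shell gives

$$S_{ij}=S_{i\Sigma_1}\prod_{k=1}^m\big(S_{\Sigma_k\Sigma_k}^{-1}S_{\Sigma_k\Sigma_{k+1}}\big),$$

where the first step is trivial if $\Sigma_1=\{i\}$. So $\|S_{ij}\|\le\Lambda3^{-m}$ on this line.

Apply the three-lines theorem to $v^HS_{ij}v$ on $a/2\le\operatorname{Re}s\le a+8\beta E$, and evaluate at $\mu$. We obtain

$$1/N\le\Lambda\,3^{-m/(1+16\beta E/a)} .$$

The claim follows by taking logarithms. ∎

**Theorem 3.** *There is $c>0$, depending only on $(A,B)$, such that every admissible local controller satisfies*

$$J_{\max}\ge c\,\frac D{\log N},\qquad J_{\rm mean}\ge c\,\frac\Gamma{\log N}.$$

**Proof.** Since $J_{\rm mean}\ge J_{\max}$ and $D,\Gamma\le N^3$, we may assume $J_{\max}\le N^3$. Then $L=\log(N\Lambda)$ is at most $C\log N$, with $C$ depending only on $(A,B)$. Let $j$ be the node of Proposition 2.

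Some node $i$ has $d(i,j)\ge D/2$. Taking $E=J_{\max}$ gives

$$D/2\le(1+16\beta J_{\max}/a)L .$$

Together with (5), this proves the first bound.

For the second, fix $r\le D$ and choose $p=p(r)\ge2$ nodes at pairwise distance at least $r$. The open balls of radius $r/2$ around them are disjoint. Each consists of $\lceil r/2\rceil$ nonempty shells, so $pr\le2N$. If $r<8L$, then $r^2p\le16LN$, and the bound follows from (5).

If $r\ge8L$, define $E$ by $(1+16\beta E/a)L=r/4$. Then $E\ge ar/(128\beta L)$. At least $p/2$ of the balls do not contain $j$. By Proposition 2, each of these has at least $r/4$ shells with $J_\Sigma>E$.

The mean energy spent by a shell is at least $J_\Sigma$, because the trace of a positive semidefinite matrix is at least its norm. Mean energies of disjoint shells add up. Hence

$$J_{\rm mean}\ge\frac p2\cdot\frac r4\cdot\frac{ar}{128\beta L}.$$

Maximizing over $r$ completes the proof. ∎

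### 4.3 Optimizing the Worst-Case Energy

We now construct a fast design whose closed loop averages the initial states up a spanning tree and broadcasts the result back down. Both passes take place through the agents' own motion.

Take a breadth-first spanning tree, of height $h\le D$. Let $n_i$ be the number of descendants of $i$, and let $r_i=\lfloor\log_2n_i\rfloor$ be its *rank*. Put

$$\ell=\lceil\log_2N\rceil,\qquad\Omega=16\ell^2,$$

and let $W$ be the least power of two with $W\ge4000\,h\ell\Omega$. Thus $W\lesssim D\log^3N$. In the Laplace variable $z$, define

$$\Phi(z)=\frac zW+\sum_{\rho\in\{2,4,8,\dots,W\}}\Big(\frac\rho W\Big)^{9/8}\frac z{z+\rho},$$

$$f=\frac1{1+\Phi},\qquad g=\frac\Omega{z+\Omega},\qquad b=1-(1-f)(1-g)^{24\ell}. \tag{9}$$

The filter $f$ carries a signal over $h$ edges with bounded gain. The filter $g$ prevents high frequencies from being broadcast to many agents. At the low frequencies that $g$ lets through, $b$ is so close to $1$ that the upward pass computes almost exact averages.

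Let $\mathbb H=\{z:\operatorname{Re}z\ge-1\}$. The following lemma is proved in the appendix.

**Lemma 4.** *The functions $f,g,b$ are strictly proper, have no poles in $\mathbb H$, and equal $1$ at $z=0$.*

*(a) For each integer $0\le k\le\ell$, the only zero of $1-fg^k$ in $\mathbb H$ is a simple zero at $0$.*

*On the line $\operatorname{Re}z=-1$, put $\theta=\min(1,|z|/W)$ and $\tau=\max(|f|,|b|)$. Then:*

*(b) $|1-b|\le|1-f|\lesssim\theta$ and $\tau\lesssim W/|z|$.*

*(c) $\tau^k\lesssim1$ for $0\le k\le h$, and $\sum_{k=0}^h\tau^k\lesssim\theta^{-9/8}$.*

*(d) If $|z|\ge2\Omega$, then $|g|\le1/2$. If $|z|\le2\Omega$, then $|1-b|\le3N^{-2}$, and $|g|^k\le2$ for $0\le k\le\ell$.*

Set $f_i=0$ at the root and $f_i=fg^{\,r_{i'}-r_i}$ elsewhere. The controller of integrator $i$ is

$$
\hat\nu_i=\Big(1-\frac1{n_i}\Big)b\,\hat\nu_i+\frac{zf_i}{1-f_i}(\hat q_{i'}-\hat q_i)+\sum_{j:\,j'=i}\frac{n_j}{n_i}\,\frac{zb}{1-f_j}(\hat q_j-\hat q_i), \tag{10}
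$$

where the parent term is absent at the root.

By Lemma 4(a), every filter in (10) is proper and has no poles in $\mathbb H$. Realize each one minimally, using a single filter for all children of the same rank. Since $b$ is strictly proper, there is no algebraic loop, and we obtain a controller of the form (4). Each node has $O(\log N)$ filters, each of order $O(\log N)$.

Define two $N\times N$ matrices. The upward matrix $Z$ is given by

$$(Zx)_i=\sum_{j:\,j'=i}\frac{n_j}{n_i}x_j .$$

The downward matrix $Y(z)$ is defined by

$$w=Y\varphi\iff w_i=f_iw_{i'}+(1-f_i)\varphi_i\ \text{ for all }i. \tag{11}$$

For an initial state $q(0)=x$, let $y_i$ be the average of $x$ over the descendants of $i$.

**Proposition 5.** *The design (10) is fast, and the integrators converge to their initial average. Moreover, $\hat\nu=w-x$, where*

$$w=Y\varphi,\qquad\varphi=y+Q(x-y),\qquad Q=(1-b)(I-bZ)^{-1}. \tag{12}$$

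**Proof.** Write (10) as $\Delta\hat\nu=-\mathcal L\hat q$, with $\Delta=\operatorname{diag}\big(1-(1-1/n_i)b\big)$. By (11),

$$(Y^{-1}w)_i=w_i+\frac{f_i}{1-f_i}(w_i-w_{i'}),\qquad (Y^{-1}w)_j=w_i+\frac{w_j-w_i}{1-f_j}\quad(j'=i).$$

Since $\sum_{j'=i}n_j/n_i=1-1/n_i$, these identities give

$$z\Delta+\mathcal L=z(I-bZ)Y^{-1}. \tag{13}$$

The filter realizations together have the form $\dot\xi=F\xi+G_1q+G_2\nu$, $\nu=H\xi+Kq$, where $F$ has no eigenvalue in $\mathbb H$. A block row operation and a Schur complement give

$$\det(zI-\mathcal A)=\det\begin{bmatrix}zI-K&-H\\-G_1-zG_2&zI-F\end{bmatrix}=\det(zI-F)\det(z\Delta+\mathcal L).$$

The matrix $Z$ is nilpotent. When the nodes are ordered by depth, $Y$ is triangular with diagonal entries $1-f_i$. Hence, by (13),

$$\det(z\Delta+\mathcal L)=z\prod_{i\ne\text{root}}\frac z{1-f_i}.$$

By Lemma 4(a), its only zero in $\mathbb H$ is a simple zero at $0$. So the design is fast.

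Put $w=z\hat q=x+\hat\nu$. Then (13) gives $(I-bZ)Y^{-1}w=\Delta x$. Since $y_i-(Zy)_i=x_i/n_i$, we have

$$\Delta x=(I-bZ)y+(1-b)(x-y),$$

which proves (12). At $z=0$ we get $w=y_{\rm root}\mathbf 1$, and this is the limit of $q(t)$. ∎

**Theorem 6.** *For the agents (2) on any connected undirected graph, there is an admissible, internally stable local controller with*

$$J(X_0)\lesssim D\log^3N\cdot J_c(X_0)\qquad\text{for all }X_0 .$$

*It has $O(n\log^2N)$ states per agent, and $x_i(t)-e^{At}\bar x(0)\to0$ for every $i$.*

**Proof.** By (6) and Propositions 1 and 5, it suffices to show that

$$\int_{\mathbb R}\|w-x\|^2d\omega\lesssim W\|x\|^2,\qquad z=-1+\mathrm i\omega. \tag{14}$$

*Estimates on the tree.* Let $y_i^*$ be the largest $|y_j|$ over the ancestors $j$ of $i$. For $k=0,\dots,h+1$, partition the nodes into the subtrees rooted at depth $k$ and the single nodes of smaller depth. These partitions are successively finer. The conditional averages of $x$ under the uniform measure form a martingale ending at $x$. Doob's inequality gives

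$$\|y^*\|\le2\|x\|,\qquad\|x-y\|\le3\|x\|. \tag{15}$$

In particular, $\|Yy\|$ is at most $2\|x\|$ times the largest row sum of $Y$.

In the spirit of Sleator and Tarjan (1983), call a node *heavy* if it has the same rank as its parent, and *light* otherwise. The root is light. The light ancestors of a node have distinct ranks. Also, the descendants of $j$ at a fixed distance $k$ have disjoint subtrees, and $2^{r_i-r_j}\le2n_i/n_j$. Therefore

$$\sum_{j\text{ light ancestor of }i}2^{r_i-r_j}\le2,\qquad\sum_{\substack{i\text{ descendant of }j\\ d(i,j)=k}}2^{r_i-r_j}\le2. \tag{16}$$

If $j$ is an ancestor of $i$ at distance $k$, then

$$Y_{ij}=(1-f_j)f^kg^{\,r_j-r_i},\qquad Q_{ji}=(1-b)\,b^k\,\frac{n_i}{n_j}. \tag{17}$$

All other entries vanish. The row and column sums of $Z$ are at most $1$, and $Z^{h+1}=0$. Hence the norm and the row sums of $Q$ are at most $|1-b|\sum_{k=0}^h\tau^k$.

*Case 1: $|z|\le2\Omega$.* By Lemma 4, the entries of $Y$ are bounded by an absolute constant, so $\|Y\|\lesssim N$. Also $\|Q\|\lesssim(h+1)N^{-2}\le1/N$. Hence $\|YQ(x-y)\|\lesssim\|x\|$.

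In a row of $Y$, the heavy ancestors contribute $\lesssim h|1-f|\lesssim h\Omega/W\le1$. There are at most $\min(h,\ell)+1$ light ancestors. So (15) gives $\|Yy\|^2\lesssim h\ell\|x\|^2$. This range contributes $\lesssim\Omega h\ell\|x\|^2\le W\|x\|^2$ to (14).

*Case 2: $|z|\ge2\Omega$.* Now $|g|\le1/2$. Write $Y=Y_1+Y_2$, where $Y_1$ keeps the heavy columns and $Y_2$ the light columns. Let $Q_2$ keep only the light rows of $Q$. Then

$$YQ=Y_1Q+Y_2Q_2 .$$

We have $|1-f_j|\lesssim\theta$ for heavy $j$, and $|1-f_j|\lesssim1$ for light $j$. Also $n_i/n_j\le2\cdot2^{r_i-r_j}$. From (16), (17) and Lemma 4(b,c) we obtain the following bounds, up to absolute constants. The last column follows from the Schur test.

| Matrix | Row sums | Column sums | Norm |
|---|---|---|---|
| $Y_1$ | $\theta^{-1/8}$ | $\theta^{-1/8}$ | $\theta^{-1/8}$ |
| $Y_2$ | $1$ | $\theta^{-9/8}$ | $\theta^{-9/16}$ |
| $Q$ | $\theta^{-1/8}$ | $\theta^{-1/8}$ | $\theta^{-1/8}$ |
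| $Q_2$ | $\theta^{-1/8}$ | $\theta$ | $\theta^{7/16}$ |

Thus $\|YQ\|\lesssim\theta^{-1/4}$. By (15), $\|Yy\|\lesssim\theta^{-1/8}\|x\|$. It follows that

$$\|\varphi\|+\|w\|\lesssim\theta^{-1/4}\|x\|. \tag{18}$$

The range $2\Omega\le|z|\le W$ therefore contributes at most a constant times

$$\|x\|^2\int_{-W}^W(W/|\omega|)^{1/2}d\omega=4W\|x\|^2 .$$

For $|z|\ge W$ we have $\theta=1$ in (18). From $(I-bZ)\varphi=\Delta x$ and (11),

$$\varphi_i-x_i=b\big((Z\varphi)_i-(1-1/n_i)x_i\big),\qquad w_i-\varphi_i=f_i(w_{i'}-\varphi_i).$$

By (16), $\sum_{i'=j}|f_i|^2\le2|f|^2$ for every $j$. Hence

$$\|w-x\|\lesssim\tau\|x\|\lesssim(W/|z|)\|x\|.$$

Since $|\omega|\ge W/2$ in this range, it also contributes $\lesssim W\|x\|^2$. This proves (14). ∎

### 4.4 Optimizing the Mean Energy

For the mean energy, static gains suffice. We place large gains on a few long paths and small gains on many short ones. The hierarchy of separated sets is modelled on the chaining method of Dudley (1967).

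**Theorem 7.** *Let*

$$\mathcal S=\sum_{k\ge0:\ 2^k\le D}2^k\sqrt{p(2^k)}.$$

*There are a rooted spanning tree and gains $\kappa_i>0$ such that the controller*

$$u_{\rm root}=0,\qquad u_i=\tfrac12\kappa_iB^TP_0(x_{i'}-x_i)$$

*is admissible and satisfies*

$$J_{\rm mean}\le24\,\mathcal S^2\operatorname{tr}P_0\le24\,\Gamma\,\big(\log_2(2D)\big)^2\operatorname{tr}P_0 .$$

**Proof.** Let $m$ be the least integer with $2^m>D$. For $0\le k\le m$, choose an inclusion-maximal node set $\mathcal V_k$ with pairwise distances at least $2^k$. Every node is at distance less than $2^k$ from $\mathcal V_k$. The set $\mathcal V_0$ contains all nodes. The set $\mathcal V_m$ is a single node, which we take as the root and as the initial tree.

For $k=m-1,\dots,0$, grow a breadth-first forest from the current tree. Add the paths of this forest that join $\mathcal V_k$ to the tree, and give the new nodes *level* $k$. The current tree contains $\mathcal V_{k+1}$, so these paths have fewer than $2^{k+1}$ edges. Hence there are at most $2^{k+1}p(2^k)$ nodes of level $k$. At most $2^{k+1}$ of them lie on any path to the root.

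Put $a_k=2^k\sqrt{p(2^k)}$, and set $\kappa_i=2^{k+3}\mathcal S/a_k\ge8$ at level $k$. Then

$$\sum_{i\text{ on a path to the root}}\frac1{\kappa_i}\le\frac14,\qquad\sum_i\kappa_i\le16\,\mathcal S^2, \tag{19}$$

with the root omitted from both sums.

The integrator design $\nu_i=\kappa_i(q_{i'}-q_i)$, $\nu_{\rm root}=0$, has eigenvalues $0$ and $-\kappa_i$, so it is fast. With $w=z\hat q$ and $\gamma_i=\kappa_i/(z+\kappa_i)$,

$$w_i=\gamma_iw_{i'}+(1-\gamma_i)x_i,\qquad\hat\nu_i=\gamma_i(w_{i'}-x_i).$$

Let $x$ have zero mean and identity covariance. Then $w_{i'}$ is uncorrelated with $x_i$, because it depends only on the initial states of the ancestors of $i'$. On $\operatorname{Re}z=-1$,

$$|\gamma_i|^2+|1-\gamma_i|^2=\frac{\kappa_i^2+|z|^2}{\kappa_i^2+|z|^2-2\kappa_i}\le\frac1{1-2/\kappa_i}\le e^{4/\kappa_i}.$$

Induction from the root and (19) give $\mathbb E|w_i|^2\le e$ for all $i$. So $\mathbb E|\hat\nu_i|^2\le4|\gamma_i|^2$, and (6) gives

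$$\operatorname{tr}\Psi_0\le\sum_i\frac{4\kappa_i^2}{2(\kappa_i-1)}\le3\sum_i\kappa_i\le48\,\mathcal S^2 .$$

Proposition 1 yields the first inequality. The second follows from $a_k\le\sqrt\Gamma$ and $m\le\log_2(2D)$. ∎

Theorems 3, 6 and 7 together prove (1).

### 4.5 Examples

**Example 8.** We compare with the design of Zhang and Hu (2016), for which $J_{\max}=\frac{\sigma^2}{2\sigma-1}\|P_0\|$. The weights of a positive semidefinite Laplacian have modulus at most $\lambda_N$. So, for all signed weights, $\sigma$ is at least the reciprocal of the algebraic connectivity of the unweighted graph.

The table gives orders of growth, with logarithmic factors suppressed in the last two columns. For the mean energy we use $\Gamma\le2DN$ on the tree. On a $d$-dimensional grid with equal sides we use $p(r)\le C_dN/r^d$ for $r\le D$.

| Graph | Lower bound on $\sigma$ | $J^*_{\max}$ | $J^*_{\rm mean}/N$ |
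|---|---|---|---|
| Path | $N^2$ | $N$ | $N$ |
| Grid, fixed $d\ge2$ | $N^{2/d}$ | $N^{1/d}$ | $1$ |
| Complete binary tree | $N$ | $1$ | $1$ |

For fixed $d\ge3$, the sum $\mathcal S$ is dominated by a geometric series, so $\mathcal S^2=O(N)$. By (5) and Theorem 7, the mean energy is then within a constant factor of the centralized optimum. The constant depends only on $d$.

In the remaining examples $A=B=1$. Then $J_{\max}\ge2$ by (5). On the line $\operatorname{Re}s=2J_{\max}$, (7) and (8) give $\|R\|\le1/2$ and $\|M\|=\|RS^{-1}\|\le1$.

**Example 9 (memory is necessary).** On a star, consider any admissible static local controller $U=-LX$, where $L$ need not be symmetric. Here $M=-L/(s-1)$, so $\|L\|\le2J_{\max}$.

Consensus requires $N-1$ eigenvalues of $L$ with real part greater than $1$, so $\operatorname{tr}L>N-1$. Since $L\mathbf 1=0$, each diagonal entry of $L$ equals, up to sign, the entry of the same row in the centre's column. Hence $\operatorname{tr}L\le\sqrt N\|L\|$, and

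$$J_{\max}\ge\frac{N-1}{2\sqrt N}.$$

With memory, Theorem 6 gives $J_{\max}=O(\log^3N)$.

**Example 10 (the logarithms cannot all be removed).** On bounded-degree expanders, $D$ is of order $\log N$ and $\sigma$ is bounded. So $J^*_{\max}=O(D/\log N)$, and the first bound of Theorem 3 is attained up to a constant.

For the other direction, join the centres of two stars with $N/2$ nodes each, so that $D=3$. Let $\chi$ be the indicator vector of one star, and take any admissible local controller.

- Consensus makes $S(1)\chi$ a multiple of $\mathbf 1$, so $\|R(1)\chi\|\ge\sqrt N/2$.
- For $\operatorname{Re}s\ge1/2$, (8) gives $\|R\chi\|\le\sqrt{NJ_{\max}}$.
- Since $M\mathbf 1=0$, the vector $M\chi$ has at most two nonzero entries, each an entry of $M$ up to sign. Hence $\|R\chi\|=\|SM\chi\|\le3$ on $\operatorname{Re}s=2J_{\max}$.

The three-lines theorem gives $N^{1/(4J_{\max})}\le36J_{\max}$. Thus $J^*_{\max}\gtrsim\log N/\log\log N$ for large $N$, although the diameter is fixed.

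## 5 Conclusion and Future Work

For unstable agents under local linear time-invariant feedback, the optimal consensus energy is determined by distances in the graph, up to logarithmic factors. The diameter governs the worst case and the packing numbers govern the mean. Designs based on the Laplacian eigenratio can exceed the worst-case optimum by a factor almost linear in $N$.

The exact powers of $\log N$ in (1) remain open. Our controllers are designed offline from the whole graph, and we have not bounded their sensitivity to measurement noise, delays or model errors. The lower bounds do not cover time-varying or nonlinear controllers, or controllers that exchange their states.

## Appendix A. Proof of Lemma 4

For $z\in\mathbb H$ and $\rho\ge2$,

$$|z+\rho|\ge\max(|z|,\rho/2),\qquad\operatorname{Re}\frac z{z+\rho}=\frac{|z|^2+\rho\operatorname{Re}z}{|z+\rho|^2}\ge\frac{|z|^2}{(|z|+\rho)^2}-\frac4\rho .$$

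The coefficients of $\Phi$ satisfy $\sum_\rho(\rho/W)^{9/8}\le2$ and $\sum_\rho(\rho/W)^{9/8}/\rho\le13/W$. Hence, on $\mathbb H$,

$$|\Phi|\le\frac{27|z|}W,\qquad\Big|\Phi-\frac zW\Big|\le2,\qquad\operatorname{Re}\Phi\ge-\frac{53}W+\sum_\rho\Big(\frac\rho W\Big)^{9/8}\frac{|z|^2}{(|z|+\rho)^2}. \tag{A.1}$$

In particular, $\operatorname{Re}(1+\Phi)\ge1/2$. So $f$ has no poles in $\mathbb H$, and $|f|\le2$ there. The other claims in the first sentence of the lemma follow from (9). On $\mathbb H$ we also have $|1-g|\le1$ and $|g|\le\Omega/|z|$.

*(a)* For $k=0$, the claim holds because $\Phi(z)/z$ has positive real part on $\mathbb H$.

Let $1\le k\le\ell$, and suppose that $(1+\Phi)(1+z/\Omega)^k=1$ at some $z\in\mathbb H$. Then

$$1-\frac2\Omega+\frac{|z|^2}{\Omega^2}\le\Big|1+\frac z\Omega\Big|^2\le\Big(1-\frac{53}W\Big)^{-2}\le1+\frac1\Omega .$$

Thus $|z|/\Omega\le\sqrt{3/\Omega}\le1/(2\ell)$. By (A.1), $|\Phi|\le|z|/(100\Omega)$.

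For $|\zeta|\le1/2$, the principal logarithm satisfies $|\zeta|/2\le|\log(1+\zeta)|\le3|\zeta|/2$. So $\log(1+\Phi)+k\log(1+z/\Omega)$ has modulus less than $1$. It is a multiple of $2\pi\mathrm i$, and therefore vanishes. This gives

$$\frac{|z|}{2\Omega}\le\frac{3|z|}{200\,\Omega},$$

so $z=0$. The zero is simple because $\Phi'(0)+k/\Omega>0$.

*(b)* We have $|1-f|=|f\Phi|\le54|z|/W$ and $|1-f|\le3$. Also $|1-b|\le|1-f|$. The second bound in (A.1), together with $|f|\le2$, gives $|f|\le12W/|z|$. Finally,

$$|b-f|=|1-f|\,\big|1-(1-g)^{24\ell}\big|\le|1-f|\,\frac{24\ell\Omega}{|z|}\le\min\Big(\frac{1296\,\ell\Omega}W,\ \frac W{|z|}\Big). \tag{A.2}$$

*(c)* On the line $\operatorname{Re}z=-1$ we have $|z|\ge1$. Keep one term of the sum in (A.1). If $|z|\le W$, keep a term with $|z|\le\rho\le2|z|$. Otherwise keep $\rho=W$. In both cases,

$$\operatorname{Re}\Phi\ge\frac{\theta^{9/8}}9-\frac{53}W .$$

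With $|f|\le1/(1+\operatorname{Re}\Phi)$ and (A.2), this gives

$$\tau\le1-\frac{\theta^{9/8}}{10}+\frac{106+1296\,\ell\Omega}W\le\exp\Big(\frac1h-\frac{\theta^{9/8}}{10}\Big).$$

Hence $\tau^k\le e\cdot\exp(-k\theta^{9/8}/10)$ for $0\le k\le h$, which proves both claims.

*(d)* The first claim follows from $|g|\le\Omega/|z|$. If $\operatorname{Re}z=-1$ and $|z|\le2\Omega$, then

$$|1-g|^2=\frac{|z|^2}{|z|^2+\Omega^2-2\Omega}\le\frac89 .$$

Since $(8/9)^6<1/2$, we get $|1-b|\le3(8/9)^{12\ell}\le3N^{-2}$. Lastly, $|g|^k\le(1-1/\Omega)^{-\ell}\le2$ for $0\le k\le\ell$. ∎
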